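# Thompson Sampling for Budgeted Bandits with Idle Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm of a budgeted multi-armed bandit is *idle* if it gives no reward and has no cost. Such arms are irrelevant to the optimal policy. We show that they are not irrelevant to Budgeted Thompson Sampling (BTS), and that adding them can reduce its regret from linear in the budget to nearly its square root. Consider $K$ arms with expected costs at least $\lambda$ and bounded reward-to-cost ratios, together with $M$ idle arms and a budget $B$. We prove that the worst-case regret of the unmodified algorithm is

$$\Theta\Big(\min\Big\{B,\ KM+\sqrt{KB\ln K}+\frac BM\ln\Big(1+\frac{M}{\sqrt{\lambda B}}\Big)\Big\}\Big),$$

uniformly in all four parameters. For $M=0$ the last term is $\sqrt{B/\lambda}$. This determines the distribution-free regret of BTS, which Xia et al. (2015) left open. The best number of idle arms gives regret $O(\sqrt{KB\ln(K/\lambda)})$. Idle arms also give the regret an exponential tail. The reason is that BTS never learns the ratio of an idle arm, so these arms act as a rejection sampler that favors optimistic samples.

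## 1 Introduction

In the multi-armed bandit (MAB) problem, a player repeatedly chooses among arms with unknown reward distributions. In *budgeted MAB*, each pull also has a random cost, and play ends when a budget $B$ is spent. There is no time limit, so an arm is judged by the ratio of its expected reward to its expected cost.

Ding et al. (2013) obtained logarithmic regret for this problem. Watanabe et al. (2017) found the optimal asymptotic constant for Bernoulli arms, and Cayci et al. (2020) treated correlated and heavy-tailed outcomes. Algorithms for bandits with knapsacks (Badanidiyuru et al., 2013) have distribution-free regret of order $\sqrt{KB}$ when the ratios are bounded, up to factors logarithmic in the number of rounds.

Xia et al. (2015) extended Thompson sampling to this setting. Their algorithm, BTS, samples a reward and a cost for each arm from two beta posteriors and pulls the arm with the largest quotient. They proved a distribution-dependent bound of $O(\ln B)$ and left the distribution-free regret for future work. Jeong and Min (2024) studied Bayesian refinements of BTS, but we know of no worst-case rate for BTS itself. In classical MAB with horizon $T$, the rate is $\Theta(\sqrt{KT\ln K})$ with Gaussian priors (Agrawal and Goyal, 2013), and the same upper bound holds with beta priors (Jin et al., 2022).

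Xia et al. assume, as a matter of no loss of generality, that all expected rewards and costs are positive. This excludes an option to skip a round, or an advertising keyword that is never displayed. Such an idle arm changes neither the budget nor the achievable reward, and it reveals nothing about the other arms. We ask two questions. (i) Do idle arms change the way BTS spends its budget? (ii) If so, do they help or hurt, and by how much?

*Algorithm*: We leave BTS unchanged. Both posteriors of an idle arm concentrate at zero, but the quotient of their samples never concentrates. Idle arms therefore keep competing, and they tend to win the rounds in which the other arms have low samples. The budget is consequently spent according to a posterior that is reweighted in favor of a large optimal ratio. Feel-Good Thompson Sampling introduces this kind of reweighting deliberately (Zhang, 2022; Dann et al., 2021). BTS produces it without being designed to.

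*Theoretical analysis*: We determine the worst-case regret up to constant factors for every number of idle arms. Without them, it is $\sqrt{B(K\ln K+1/\lambda)}$, capped at $B$. Thus a single cheap optimal arm can make the regret linear. Each idle arm costs $O(K)$ regret, but together they make the dependence on $1/\lambda$ logarithmic. We also show that they turn a polynomial regret tail into an exponential one, even when all other arms have unit cost.

The proofs start from the comparison of selection probabilities due to Agrawal and Goyal (2013), which Xia et al. also use. Jin et al. (2022) explain that taking expectations directly in this comparison loses a logarithm, and they avoid the loss with a confidence bound. We use a fractional moment instead. This handles both posteriors uniformly in the costs, and the same estimate drives two of our three lower bounds.

## 2 Problem Formulation

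There are $K\ge2$ *active* arms, indexed by $[K]$, and $M\ge0$ *idle* arms. An active arm $i$ returns a reward and a cost in $[0,1]$, with means $\mu_i^r\ge0$ and $\mu_i^c>0$. As in Xia et al. (2015), rewards are independent of costs, arms are independent, and the outcomes of each arm are i.i.d. An idle arm always returns reward $0$ and cost $0$.

At round $t$ the player pulls arm $I_t$ and pays $c_t$. Play continues while the remaining budget is positive. The budget $B$ is a positive integer, so the total cost is at most $B+1\le2B$. The regret is the expected reward of the best policy that knows the distributions, minus the expected reward of the player.

Write $\rho_i=\mu_i^r/\mu_i^c$, let arm 1 have the largest ratio, and put $\Delta_i=\rho_1-\rho_i$. Let $T_i$ be the total number of pulls of arm $i$. We define the *loss* as

$$L=\sum_{t:\,I_t\in[K]}c_t\Delta_{I_t}.$$

**Lemma 1.** *We have $\mathbb EL=\sum_{i\in[K]}\mu_i^c\Delta_i\mathbb ET_i$ and $\sum_{i\in[K]}\mu_i^c\mathbb ET_i\le2B$. For Bernoulli bandits, $\mathrm{Regret}=\mathbb EL$. For general bandits, $\mathrm{Regret}\le\mathbb EL+2\rho_1$.*

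The first two statements follow from Wald's identity. The others are Lemma 2 of Xia et al. (2015), applied after deleting the idle rounds. Its proof does not need positive rewards.

Regret scales with $\rho_1$, so we fix a bound $\kappa\ge1$ on this ratio. For $\lambda\in(0,1]$, let

$$\mathcal R=\mathcal R(K,M,B,\lambda)$$

be the supremum of the regret of BTS over instances with $\rho_1\le\kappa$ and $\min_{i\in[K]}\mu_i^c\ge\lambda$. Throughout, $C$ denotes a positive constant that depends only on $\kappa$ and may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

## 3 Budgeted Thompson Sampling with Idle Arms

We first recall the algorithm. It is not told which arms are idle.

> **Algorithm 1: BTS (Xia et al., 2015)**
>
> Start with counters $n_i=S_i^r=S_i^c=0$ for all $K+M$ arms. While budget remains:
>
> 1. For each arm, independently draw $\theta_i^r\sim \mathrm{Beta}(S_i^r+1,n_i-S_i^r+1)$ and $\theta_i^c\sim \mathrm{Beta}(S_i^c+1,n_i-S_i^c+1)$.
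> 2. Pull the arm $i$ with the largest *score* $\theta_i=\theta_i^r/\theta_i^c$. Receive its reward $r$ and pay its cost $c$.
> 3. Increase $n_i$ by one. Add independent $\mathrm{Bernoulli}(r)$ and $\mathrm{Bernoulli}(c)$ variables to $S_i^r$ and $S_i^c$, respectively.

Let $\Pi_{i,n}$ be the law of the score of arm $i$ given its first $n$ observations, and let $S^r_{i,n},S^c_{i,n}$ be its counters at that point. For an integer $0\le m\le S^c_{i,n}$, let $\Pi^m_{i,n}$ be this law reweighted by $\theta^m$. It is the law of $U/V$ for independent

$$U\sim \mathrm{Beta}(S^r_{i,n}+1+m,\ n-S^r_{i,n}+1),\qquad V\sim \mathrm{Beta}(S^c_{i,n}+1-m,\ n-S^c_{i,n}+1).\tag{1}$$

Let $G_t$ be the distribution function of the largest idle score at round $t$, with $G_t\equiv1$ if $M=0$. Given that round $t$ pulls an active arm, the active scores follow their posterior law reweighted by $G_t(\max_{i\in[K]}\theta_i)$. The next lemma shows that this weight keeps its shape however often the idle arms are pulled.

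**Lemma 2.** *For $0<x\le y\le b$ and $b\ge1$,*

$$\exp\Big(\frac{M(y-x)}{4b^2}\Big)\le\frac{G_t(y)}{G_t(x)}\le\Big(\frac yx\Big)^M.\tag{2}$$

*Moreover, if $S^c_{i,n}\ge M$, then*

$$\int_{\theta>x}G_t\,d\Pi_{i,n}\le\Pi^M_{i,n}(\theta>x)\int G_t\,d\Pi_{i,n}.\tag{3}$$

The proof is in Appendix B.1. The lower bound in (2) says that low scores are suppressed exponentially in $M$. Inequality (3) limits the resulting optimism. In view of (1), each idle arm does no more than credit an active arm with one unit of reward and refund it one unit of cost.

An idle score has median 1, so $G_t(1)=2^{-M}$. Hence every run of idle rounds ends almost surely, and the algorithm terminates.

## 4 Regret Analysis

Put

$$s=\frac1{\sqrt{\lambda B}},\qquad\psi=\frac{\ln(1+Ms)}M\quad(\psi=s\text{ if }M=0).$$

The quantity $\psi$ decreases in $M$ and satisfies

$$\frac s{1+Ms}\le\psi\le\frac s{\sqrt{1+Ms}}.\tag{4}$$

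**Theorem 3.** *For all $K\ge2$, $M\ge0$, $B\ge1$ and $\lambda\in(0,1]$,*

$$\mathcal R(K,M,B,\lambda)\asymp\min\big\{B,\ KM+\sqrt{KB\ln K}+B\psi\big\}.$$

*The lower bound holds already for Bernoulli bandits with $\rho_1\le1$.*

**Corollary 4.** *Without idle arms, and with the best number of them, we have respectively*

$$\mathcal R(K,0,B,\lambda)\asymp\min\Big\{B,\sqrt{B(K\ln K+1/\lambda)}\Big\},$$

$$\min_M\mathcal R(K,M,B,\lambda)\asymp\min\Big\{B,\sqrt{KB\ln(K/\lambda)}\Big\}.$$

*The second rate is attained at $M=\lceil\sqrt{(B/K)\ln(K/\lambda)}\,\rceil$.*

We prove the upper bound in Section 4.1 and the lower bound in Section 4.2. Section 4.3 treats the tail of the loss.

### 4.1 Analysis of the Upper Bound

A suboptimal arm is pulled either because its own score is too high or because all scores are too low. Idle arms make the first event more frequent, which gives the term $KM$. They make the second exponentially less frequent, which gives the term $B\psi$.

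We draw in advance the sequence of outcomes of every arm, including its Bernoulli trials, and let $\mathcal T$ denote these sequences. We write $\mathbb P_t$ for probability given $\mathcal T$ and all rounds before $t$. Let $n_{i,t}$ be the number of pulls of arm $i$ before round $t$. Sums over $t$ run over the rounds that are played. Finally, define

$$O_{i,n}(y)=\frac{\Pi_{i,n}(\theta\le y)}{\Pi_{i,n}(\theta>y)},\qquad J_N=\{n:\ N\le n+1<2N\}.$$

The following two lemmas hold for any active arm with $\rho_i\le\kappa$. They are proved in Appendices B.2 and B.3.

**Lemma 5.** *There is a constant $C_0\ge3\kappa^2$ with the following property. For an integer $m\ge0$, $\epsilon\in(0,\kappa]$ and $u\ge1$, put*

$$N_i(m,\epsilon,u)=\Big\lceil\frac{C_0}{\mu_i^c}\Big(\frac m\epsilon+\frac u{\epsilon^2}\Big)\Big\rceil.$$

*With probability at least $1-e^{-u}$, every $n\ge N_i(m,\epsilon,u)$ satisfies $S^c_{i,n}\ge m$ and $\Pi^m_{i,n}(|\theta-\rho_i|\ge\epsilon)\le e^{-u}$.*

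**Lemma 6.** *If $\rho_i>0$, then for every integer $N\ge1$ and every $\epsilon\in(0,\rho_i)$,*

$$\text{(a)}\quad\mathbb E\max_{n\in J_N}\Pi_{i,n}(\theta>\rho_i)^{-3/4}\le C,$$

$$\text{(b)}\quad\mathbb E\Big[\Big(\sum_{n\ge0}O_{i,n}(\rho_i-\epsilon)\Big)^{2/3}\Big]\le C(\mu_i^c\epsilon^2)^{-2/3}.$$

***Step 1: Decompose the loss.*** Set

$$\ell=\ln(K/\lambda),\qquad\gamma=\frac1{16\kappa^2},\qquad\epsilon_0=\max\Big\{\sqrt{K\ell/B},\ 2\psi/\gamma\Big\}.$$

Arms with $\Delta_i\le\epsilon_0$ contribute at most $2B\epsilon_0$ to $L$. Call a pull of any other active arm $i$ *high* if its score exceeds $\rho_i+\Delta_i/2$, and *low* otherwise. Splitting the loss accordingly gives

$$L\le2B\epsilon_0+L_{\rm high}+L_{\rm low}.$$

***Step 2: Bound $\mathbb EL_{\rm high}$.*** Fix any active arm $i$, $\epsilon\in(0,\kappa]$ and $u\ge1$, and let $N=N_i(M,\epsilon,u)$. Suppose that the event of Lemma 5 holds with $m=M$ and that $n=n_{i,t}\ge N$. Then (3) gives

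$$\mathbb P_t(I_t=i,\ \theta_i>\rho_i+\epsilon)\le\int_{\theta>\rho_i+\epsilon}G_t\,d\Pi_{i,n}\le e^{-u}\int G_t\,d\Pi_{i,n}\le e^{-u}\,\mathbb P_t(I_t\in[K]).\tag{5}$$

The last inequality holds because some active arm is pulled whenever arm $i$ beats all idle arms.

Let $W_i(\epsilon)$ be the total cost of the pulls of arm $i$ with score above $\rho_i+\epsilon$. The first $N$ pulls cost at most $\mu_i^cN$ in expectation. Failure of the event of Lemma 5 contributes at most $2Be^{-u}$. By Lemma 1, the expected number of active rounds is at most $2B/\lambda$. Summing (5) over $t$ therefore yields

$$\mathbb EW_i(\epsilon)\le C\Big(\frac M\epsilon+\frac u{\epsilon^2}\Big)+\frac{4Be^{-u}}\lambda.\tag{6}$$

With $\epsilon=\Delta_i/2$ and $u=\ln(e+B\Delta_i^2/\lambda)$, this becomes

$$\Delta_i\,\mathbb EW_i(\Delta_i/2)\lesssim M+\frac{\ln(e+B\Delta_i^2/\lambda)}{\Delta_i}.$$

The last fraction decreases in $\Delta_i$. Since $\Delta_i\ge\sqrt{K\ell/B}$ and $\ln(e+K\ell/\lambda)\lesssim\ell$, we obtain

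$$\mathbb EL_{\rm high}\lesssim KM+\sqrt{KB\ell}.$$

***Step 3: Bound $\mathbb EL_{\rm low}$.*** Fix any active arm $i$ and $0<x\le y\le\kappa$. Let $H_t$ be the distribution function of the largest score among the other active arms. With $n=n_{i,t}$,

$$\mathbb P_t(\text{all scores}\le x)=G_t(x)H_t(x)\Pi_{i,n}(\theta\le x),$$

$$\mathbb P_t(I_t=i)\ge G_t(y)H_t(y)\Pi_{i,n}(\theta>y).$$

Let $Z_{i,N}(x)$ count the rounds in which $n_{i,t}<N$ and all scores are at most $x$. Write $Z(x)$ when $N=\infty$. Arm $i$ is pulled at most once at each value of its counter. The two displays and (2) thus imply

$$\mathbb E[Z_{i,N}(x)\mid\mathcal T]\le e^{-M(y-x)/(4\kappa^2)}\sum_{n<N}O_{i,n}(y).\tag{7}$$

For $0<\epsilon<\rho_1$, take $i=1$, $x=\rho_1-\epsilon/2$ and $y=\rho_1-\epsilon/4$. Conditional Jensen's inequality and Lemma 6(b) give

$$\mathbb E\big[Z(\rho_1-\epsilon/2)^{2/3}\big]\le C\Big(\frac{e^{-\gamma M\epsilon}}{\lambda\epsilon^2}\Big)^{2/3}.\tag{8}$$

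If $\epsilon\ge\epsilon_0$, then (4) shows that

$$e^{-\gamma M\epsilon}\le(1+Ms)^{-2}\le\lambda B\psi^2\le\lambda B\epsilon_0^2.$$

Now group the arms by $\Delta_i\in(\epsilon,2\epsilon]$, where $\epsilon=2^j\epsilon_0<\rho_1$ and $j\ge0$. At a low pull from this group, all scores are at most $\rho_1-\epsilon/2$. With $Z=Z(\rho_1-\epsilon/2)$, the loss from these pulls is at most

$$2\epsilon\min\{2B,Z\}\le2\epsilon(2B)^{1/3}Z^{2/3}.$$

By (8), its expectation is at most $CB\epsilon_02^{-j/3}$. Summing over $j$ gives $\mathbb EL_{\rm low}\lesssim B\epsilon_0$.

***Step 4: Combine the bounds.*** We have shown that

$$\mathbb EL\lesssim KM+\sqrt{KB\ell}+B\psi.$$

It remains to replace $\ell$ by $\ln K$. If $1/\lambda\le K^2$, then $\ell\le3\ln K$. Otherwise $\ell>1$ and $1/(K\lambda)\ge e^{\ell/3}$, and we put $M_0=\sqrt{B\ell/K}$. For $M\ge M_0$ we have $KM\ge\sqrt{KB\ell}$. For $M<M_0$,

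$$B\psi\ge\frac B{M_0}\ln\Big(1+\sqrt{\frac\ell{K\lambda}}\Big)\ge\frac{B\ell}{6M_0}=\frac{\sqrt{KB\ell}}6.$$

In both cases $\sqrt{KB\ell}$ is absorbed by another term. Lemma 1 and the trivial bound $L\le2\kappa B$ complete the proof of the upper bound. ∎

Step 4 also explains how Corollary 4 follows from Theorem 3. It shows that $KM+\sqrt{KB\ln K}+B\psi\gtrsim\sqrt{KB\ell}$ for every $M$. If $M_0\ge1$, the choice $M=\lceil M_0\rceil$ gives the reverse inequality, because $\ln(1+M_0s)\lesssim\ell$. If $M_0<1$, then $\sqrt{KB\ell}\gtrsim B$ and the trivial bound suffices.

### 4.2 Analysis of the Lower Bound

We use one Bernoulli instance for each of the three terms. All three have $\rho_1\le1$. We apply the preceding estimates with $\kappa=2$, so their constants are absolute. Let $D$ be the total number of pulls of suboptimal active arms.

***$\mathcal S1$: Many idle arms force exploration.*** We show that $\mathcal R\gtrsim\min\{B,KM\}$ when $M\ge280$ and $B\ge25$.

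Let every active arm have cost 1. Let arm 1 always have reward 1 and the others reward 0. There are exactly $B$ active pulls, and $L=D$. Put $k_i=n_{i,t}+1$. For $y\ge1$ and $2\le i\le K$,

$$\mathbb P_t(\theta_1>y)\le\mathbb P_t(\theta_1^c<1/y)=y^{-k_1},$$

$$\mathbb P_t(\theta_i>y)\ge\mathbb P_t\Big(\theta_i^r>\frac12,\ \theta_i^c<\frac1{2y}\Big)=(4y)^{-k_i}.$$

Suppose that some suboptimal arm satisfies

$$k_i\le\min\{M/140,\ k_1/5\}.\tag{9}$$

Then $\mathbb P_t(\theta_1>y)\le\frac14\mathbb P_t(\theta_i>y)$ for all $y\ge2$. Let $Y$ be the largest idle score. By (2),

$$\mathbb P_t(\theta_i>Y)\ge G_t(4)16^{-k_i}\ge G_t(2)e^{M/32}16^{-k_i}\ge4G_t(2).$$

Consequently,

$$\mathbb P_t(I_t=1)\le G_t(2)+\tfrac14\mathbb P_t(\theta_i>Y)\le\tfrac12\mathbb P_t(I_t\in[K]).$$

So under (9), the next active pull is suboptimal with probability at least $1/2$.

Set $d=\min\{B/20,(K-1)M/280\}$. Consider the $j$-th active pull, where $j>B/2$. If at most $d$ earlier pulls were suboptimal, the least pulled suboptimal arm satisfies (9). Hence $\mathbb ED\ge(B/4)\mathbb P(D\le d)$. Since also $\mathbb ED\ge d\,\mathbb P(D>d)$, we get $\mathbb ED\ge d/2$.

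***$\mathcal S2$: Idle arms cannot remove $\sqrt{KB\ln K}$.*** We show that $\mathcal R\gtrsim\min\{B,\sqrt{KB\ln K}\}$ for every $M$.

The first active pull is uniform on $[K]$, so the instance of $\mathcal S1$ always has regret at least $1/2$. We may therefore assume that $B$ exceeds a large constant. For a large constant $A$, put

$$h=\min\{B/256,\ AK\ln K\},\qquad\Delta=\sqrt{h/B}\le1/16.$$

Then $h$ is large, and it suffices to prove $\mathcal R\gtrsim B\Delta$. Let $\alpha>0$ be a small constant. If $M>\alpha B\Delta$, then $M\ge280$ for large $B$, and $\mathcal S1$ gives the claim. So assume that $M\le\alpha B\Delta$.

Let every active arm have cost 1. Let arm 1 have mean reward $1/2+\Delta$ and the others $1/2$, so that $L=\Delta D$. We are done unless $\mathbb ED\le B/16$, which we now assume.

Apply (6) to this instance, with $\lambda=1$ and $u=\ln128$. For small $\alpha$ and large $h$, it gives $\mathbb EW_1(\Delta)\le B/16$. Put $x=1/2+2\Delta$. Since $Z(x)\ge B-D-W_1(\Delta)$, Markov's inequality gives

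$$\mathbb P(Z(x)\ge B/2)\ge3/4.\tag{10}$$

Fix a suboptimal arm $i$, and define

$$N=\lceil\alpha\Delta^{-2}\ln h\rceil,\qquad X=\sum_{n<N}O_{i,n}(x).$$

Let $\mathbb P'$ be the law under which arm $i$ has mean reward $1/2+3\Delta$. By Lemma 6(b),

$$\mathbb P'(X>B/8)\le Ch^{-2/3}\le h^{-1/2}.$$

The variable $X$ depends on only $N-1$ rewards, on which the divergence between the two laws is at most $C\alpha\ln h$. Fact 4 in Appendix A then gives $\mathbb P(X>B/8)\le1/4$, for small $\alpha$ and large $h$.

By (7) with $y=x$ and conditional Markov's inequality, $\mathbb P(Z_{i,N}(x)\ge B/2)\le1/2$. On the event $T_i<N$ we have $Z_{i,N}(x)=Z(x)$. Comparing with (10) shows that $\mathbb P(T_i\ge N)\ge1/4$.

Finally, $h/\ln h\le AK$, because $z/\ln z$ increases for $z\ge e$. Therefore

$$\mathbb ED\ge\frac{(K-1)N}4\ge\frac{\alpha BK\ln h}{8h}\ge\frac{\alpha B}{8A},$$

which proves the claim.

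When $M<280$ or $B<25$, the bound just proved is already $\gtrsim\min\{B,KM\}$. Thus $\mathcal S1$ and $\mathcal S2$ give, for all parameters,

$$\mathcal R\gtrsim\min\{B,\ KM+\sqrt{KB\ln K}\}.\tag{11}$$

***$\mathcal S3$: A cheap optimal arm costs $B\psi$.*** A cheap arm needs many pulls before its ratio is known. Unless the idle arms suppress them, the expensive pulls made in the meantime consume much of the budget.

Let $\epsilon=\beta\min\{1,\psi\}$, where the constant $\beta\le1/96$ is chosen below. We show that $\mathcal R\gtrsim B\epsilon$. If $\lambda>1/2$, then $B\psi\le\sqrt{2B}$ and (11) suffices. So assume that $\lambda\le1/2$.

Let arm 1 have $\mu_1^r=\mu_1^c=\lambda$. Let the other active arms have cost 1 and mean reward $1-\epsilon$, so that $L=\epsilon D$. Put $x=1-48\epsilon\ge1/2$ and $N=N_1(M,\epsilon,3)+1$. Then

$$\epsilon^{-2}\le\lambda N\le C(M/\epsilon+\epsilon^{-2}).\tag{12}$$

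If $\lambda N>B/32$, then (12) gives $B\epsilon\lesssim M+\sqrt B$, and again (11) suffices. Otherwise, each of the following events has probability at least $7/8$, as verified in Appendix B.4. Their constants do not depend on $\beta$.

1. The first $2N$ costs of arm 1 sum to at most $B/2$.
2. For all $n\in J_N$, we have $S^c_{1,n}\ge M$ and $\Pi^M_{1,n}(\theta>1+\epsilon)\le1/2$.
3. For all $n\in J_N$, we have $\Pi_{1,n}(\theta<x)\ge e^{-C(1+M\epsilon)}$.
4. For all $n\ge0$, we have $\Pi_{2,n}(\theta>x)\ge e^{-3}/3$.

These events depend only on $\mathcal T$, and their intersection has probability at least $1/2$. Fix $\mathcal T$ in the intersection, and consider a round with $n=n_{1,t}\in J_N$. By event 2, (3) and (2),

$$\mathbb P_t(I_t=1)\le\int G_t\,d\Pi_{1,n}\le2G_t(1+\epsilon)\le2e^{98M\epsilon}G_t(x).$$

A suboptimal active arm is pulled whenever $\theta_2>x$ while $\theta_1$ and all idle scores are below $x$. Events 3 and 4 therefore give, for an absolute constant $C_1$,

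$$\mathbb P_t(2\le I_t\le K)\ge\omega\,\mathbb P_t(I_t=1),\qquad\omega=e^{-C_1(1+M\epsilon)}.\tag{13}$$

If $D<B/2$, arm 1 spends more than $B/2$. By event 1, it is then pulled at each of the $N$ counter values in $J_N$. Summing (13) over $t$ gives

$$\mathbb E[D\mid\mathcal T]\ge\omega N\,\mathbb P(D<B/2\mid\mathcal T).$$

We also have $\mathbb E[D\mid\mathcal T]\ge(B/2)\mathbb P(D\ge B/2\mid\mathcal T)$. Hence $\mathbb E[D\mid\mathcal T]\ge\frac12\min\{\omega N,B/2\}$.

Choose $\beta\le1/C_1$. Then (12) and (4) give

$$\omega N\ge\frac{e^{-C_1}e^{-M\psi}}{\lambda\psi^2}=\frac{e^{-C_1}}{(1+Ms)\lambda\psi^2}\ge e^{-C_1}B.$$

Thus $\mathbb ED\gtrsim B$, and $\mathcal R\gtrsim\min\{B,B\psi\}$. Together with (11), this proves Theorem 3. ∎

### 4.3 Analysis of the Tail

Bandit algorithms with logarithmic regret typically have polynomial regret tails (Fan and Glynn, 2021). Simchi-Levi et al. (2022) obtained light tails by redesigning confidence bonuses, and Li et al. (2026) proved high-probability bounds for Feel-Good Thompson Sampling. For BTS, adding idle arms is enough.

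**Theorem 7.** *(i) Let $M\ge1$ and $\delta\in(0,1)$. On every instance with $\rho_1\le\kappa$ and $\min_{i\in[K]}\mu_i^c\ge\lambda$, with probability at least $1-\delta$,*

$$L\le C\Big(KM+\frac BM\ln\frac{KB}{\lambda\delta}\Big).$$

*(ii) Let $M\ge0$ and $M+\ln(eB)\le B/C$. There is an instance whose active arms all have unit cost and on which*

$$\mathbb P(L\ge B/8)\ge e^{-C(M+\ln(eB))}.$$

The proof is in Appendix B.5. With unit costs, the worst-case probability of losing $B/8$ is thus at least an inverse polynomial in $B$ when $M=0$. It is $e^{-\Theta(M)}$ when $C\ln(KB)\le M\le B/(CK)$.

**Remark 8.** The effect does not require means that are exactly zero. In a Bernoulli instance with $\rho_1>0$, replace each idle arm by one with mean reward $\eta^2$ and mean cost $\eta$. The original run has finitely many rounds almost surely, so the two runs can be coupled to agree with probability tending to one as $\eta\to0$. The loss is bounded, so the regrets converge.

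**Remark 9.** Idle rounds are free in the model, but their number can be exponential in $M$. They need not be carried out. Our bounds use the idle arms only through Lemma 2, which also holds for $G(x)=(x/(1+x))^M$. Theorems 3 and 7 therefore hold for the rule that pulls active arm $i$ with probability proportional to

$$\int\Big(\frac x{1+x}\Big)^M\prod_{j\in[K]\setminus\{i\}}\Pi_{j,n_{j,t}}(\theta\le x)\;\Pi_{i,n_{i,t}}(dx).$$

## 5 Examples

The table evaluates Theorem 3 for two active arms and large $B$. Each entry is the order of the worst-case regret, with $M$ rounded to an integer.

| | $M=0$ | $M=B^{1/4}$ | $M=\sqrt{B\ln B}$ | $M=B^{3/4}$ | $M=B$ |
|---|---|---|---|---|---|
| $\lambda=1$ | $\sqrt B$ | $\sqrt B$ | $\sqrt{B\ln B}$ | $B^{3/4}$ | $B$ |
| $\lambda=B^{-1/2}$ | $B^{3/4}$ | $B^{3/4}$ | $\sqrt{B\ln B}$ | $B^{3/4}$ | $B$ |
| $\lambda=B^{-1}$ | $B$ | $B^{3/4}\ln B$ | $\sqrt{B\ln B}$ | $B^{3/4}$ | $B$ |

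We make three observations.

- For each large $B$, there is a two-armed instance on which BTS has regret $\Omega(B)$. Adding idle arms to that same instance reduces the regret to $O(\sqrt{B\ln B})$.
- The choice $M=\lceil\sqrt{B\ln B}\rceil$ gives this rate whenever $1/\lambda$ is polynomial in $B$, so precise knowledge of the costs is unnecessary.
- Order $B$ idle arms make the regret linear even with unit costs, although they consume no budget themselves.

## 6 Conclusion and Future Work

We have determined the worst-case regret of BTS as a function of the budget, the smallest expected cost, and the numbers of active and idle arms. Plain BTS pays a polynomial price for a cheap optimal arm. A suitable number of idle arms makes that price logarithmic and also lightens the tail of the loss.

Three questions remain. (1) Our constants depend on the ratio bound $\kappa$, and we have not determined the sharp dependence. (2) The best $M$ depends on $B$, and it would be useful to analyze adding idle arms as the budget is spent. (3) It is open whether a similar effect arises with several budget constraints.

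## A Appendix: Some Standard Facts

We write $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws and $\Phi$ for the standard normal distribution function.

**Fact 1 (Chernoff and Doob).** Let $S_n$ be the partial sums of i.i.d. variables in $[0,1]$ with mean $p$. For $\eta>0$ and $N\ge1$,

$$\mathbb P\big(\exists n\ge N:\ |S_n/n-p|\ge\eta\big)\le2e^{-N\eta^2/(2(p+\eta))}.$$

Also, $\mathbb P(S_N>2Np)\le e^{-Np/3}$. Since $S_n/n$ is a reverse martingale, $\mathbb P(\exists n:\ S_n>8pn)\le1/8$.

**Fact 2.** For positive integers $a,b$ and $x\in(0,1)$,

$$\mathbb P(\mathrm{Beta}(a,b)>x)=\mathbb P(\mathrm{Bin}(a+b-1,x)\le a-1).$$

**Fact 3 (Zubkov and Serov, 2013).** For $p\in(0,1)$ and integers $0\le j<k$,

$$\mathbb P(\mathrm{Bin}(k,p)\le j)\ge\Phi\Big(\operatorname{sgn}(j-kp)\sqrt{2k\,\mathrm{kl}(j/k,p)}\Big).$$

**Fact 4 (Change of measure).** By the data-processing inequality, any event $E$ with $\mathbb P'(E)\le q<1$ satisfies

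$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\ln2}{\ln(1/q)}.$$

For Bernoulli laws with $p\in(0,1)$,

$$\frac{(x-p)^2}{2\max\{x,p\}}\le\mathrm{kl}(x,p)\le\frac{(x-p)^2}{p(1-p)}.$$

## B Appendix: Omitted Proofs

### B.1 Proof of Lemma 2

After $n$ pulls, the score of an idle arm is the quotient of two independent variables with density $g(v)=(n+1)(1-v)^n\mathbf 1\{0\le v\le1\}$. Let $F$ be its distribution function. Its density

$$f(x)=\int_0^1v\,g(xv)g(v)\,dv$$

is nonincreasing, because $g$ is nonincreasing on $[0,\infty)$. Thus $F$ is concave with $F(0)=0$, and $F(y)/F(x)\le y/x$.

Next,

$$f(1)=(n+1)^2\int_0^1v(1-v)^{2n}\,dv=\frac{n+1}{2(2n+1)}\ge\frac14.$$

The score has the same law as its reciprocal, so $f(b)=f(1/b)/b^2\ge1/(4b^2)$. Hence $(\ln F)'\ge f\ge1/(4b^2)$ on $(0,b]$. Multiplying these bounds over the $M$ idle arms proves (2).

By the upper bound in (2), $G_t(\theta)$ is at most $G_t(x)(\theta/x)^M$ for $\theta>x$, and at least that for $\theta\le x$. Replacing the weight $G_t(\theta)$ by $G_t(x)(\theta/x)^M$ can therefore only increase the share of the total weight on $\{\theta>x\}$. This is (3). ∎

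### B.2 Proof of Lemma 5

We drop the arm index. Put $\mu=\mu^c$, $N=N_i(m,\epsilon,u)$ and $\eta=\mu\epsilon/(10\kappa)\le\mu/10$. Both means are at most $\kappa\mu$. By Fact 1, outside an event of probability at most $4e^{-N\mu\epsilon^2/C}$,

$$|S^r_n/n-\mu^r|\le\eta\quad\text{and}\quad|S^c_n/n-\mu|\le\eta\qquad\text{for all }n\ge N.$$

Assume that this holds, and let $n\ge N$. If $C_0\ge20\kappa^2$, then $m+1\le n\eta/2$. In particular, $m\le S^c_n$ and $m\le n/2$.

Apply Fact 2 to the variables $U,V$ in (1). The binomials that arise have $k=n+1\pm m\ge n/2$ trials. Their cutoffs are $S\pm m+j$, where $S$ is the relevant counter and $j\in\{0,1\}$. We have

$$\Big|\frac{S\pm m+j}k-\frac Sn\Big|\le\frac{m+1}k\le\eta.$$

So each cutoff, divided by $k$, is within $2\eta$ of the corresponding true mean. Applying Fact 1 to these binomials gives

$$\mathbb P\big(|U-\mu^r|>3\eta\ \text{ or }\ |V-\mu|>3\eta\big)\le8e^{-n\mu\epsilon^2/C}.$$

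When neither deviation occurs,

$$\Big|\frac UV-\rho\Big|=\frac{|(U-\mu^r)-\rho(V-\mu)|}V\le\frac{6\kappa\eta}{0.7\mu}<\epsilon.$$

Since $N\mu\epsilon^2\ge C_0u$ and $u\ge1$, both error probabilities are at most $e^{-u}$ when $C_0$ is large enough. ∎

### B.3 Proof of Lemma 6

*Step A: One posterior.* Let $S_n$ be Bernoulli$(a)$ partial sums, where $a>0$ and $q=1-a\ge1/(2\kappa N)$. Let $p_n$ be the mass that $\mathrm{Beta}(S_n+1,n-S_n+1)$ puts above $a$. We claim that

$$\mathbb E\max_{n\in J_N}p_n^{-3/4}\le C.\tag{14}$$

For $k\ge1$, put

$$Y_k=k-S_{k-1},\qquad Q_k=k\,\mathrm{kl}(Y_k/k,q)\,\mathbf 1\{Y_k>kq\}.$$

Facts 2 and 3 give

$$p_{k-1}\ge\Phi(-\sqrt{2Q_k})\ge e^{-1.1Q_k}/C.$$

Cover $[N,2N)$ by eight intervals $[\nu,1.1\nu]$ with $\nu\ge N$. Fix one of them, and fix $v>0$. Let $z\in(q,1)$ solve $\mathrm{kl}(z,q)=v/(1.1\nu)$. If there is no solution, then $Q_k\le v$ throughout the interval. Otherwise, $Q_k>v$ for some $k$ in the interval implies $Y_k\ge kz$, and hence

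$$\Lambda_k:=\Big(\frac zq\Big)^{Y_k}\Big(\frac{1-z}{1-q}\Big)^{k-Y_k}\ge e^{k\,\mathrm{kl}(z,q)}\ge e^{v/1.1}.$$

The process $\Lambda_k$ is a nonnegative martingale with $\Lambda_1=z/q$. Fact 4 gives $\mathrm{kl}(z,q)\ge z/2-q$, so $z/q\le2+4\kappa v$. The maximal inequality and a union bound over the intervals yield

$$\mathbb P\Big(\max_{N\le k<2N}Q_k>v\Big)\le8(2+4\kappa v)e^{-v/1.1}.$$

Since $\frac34\cdot1.1<1/1.1$, this proves (14).

*Step B: Proof of (a).* We drop the arm index. Let $g=\max\{\mu^r,\mu^c\}$, and let $g'$ be the point of $[\frac1{2N},1-\frac1{2N}]$ nearest to $g$. Put $(a,b)=(g'/g)(\mu^r,\mu^c)$. Then $a,b\in(0,1)$, and

$$a/b=\rho,\qquad1-a\ge\frac1{2N},\qquad b\ge\frac1{2\kappa N}.$$

Compare the true law of the Bernoulli observations with the product law that has means $(a,b)$. Each binary observation has likelihood ratio at most $(1-\frac1{2N})^{-1}\le1+1/N$. The maximum in (a) depends on fewer than $4N$ such observations. At the cost of a factor $e^4$, we may therefore assume that the means are $(a,b)$.

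If $\theta^r>a$ and $\theta^c<b$, then $\theta>\rho$. So $\Pi_n(\theta>\rho)$ is at least the product of the posterior probabilities of these two events. The two sequences of probabilities are independent. Apply (14) to the reward observations, and to one minus the cost observations. Multiplying the two bounds proves (a).

*Step C: Proof of (b).* Put $w=\mu^c\epsilon^2\le\kappa^2$. Apply Lemma 5 with $m=0$ and $u=(N-1)w/C_0$, using the trivial bound if $u<1$. This gives

$$\mathbb E\max_{n\in J_N}\Pi_n(\theta\le\rho-\epsilon)\le Ce^{-Nw/C}.$$

By Hölder's inequality with exponents $9/8$ and $9$, and by (a),

$$\mathbb E\max_{n\in J_N}O_n(\rho-\epsilon)^{2/3}\le\Big(\mathbb E\max_{n\in J_N}\Pi_n(\theta>\rho)^{-3/4}\Big)^{8/9}\Big(\mathbb E\max_{n\in J_N}\Pi_n(\theta\le\rho-\epsilon)^6\Big)^{1/9}\le Ce^{-Nw/C}.$$

The sets $J_{2^j}$, $j\ge0$, partition the nonnegative integers, and $J_N$ has $N$ elements. Since $z\mapsto z^{2/3}$ is subadditive, the left side of (b) is at most

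$$C\sum_{j\ge0}2^{2j/3}e^{-2^jw/C}\le Cw^{-2/3}.\qquad∎$$

### B.4 The four events in $\mathcal S3$

*Event 1.* The sum has mean $2\lambda N\le B/16$, so Markov's inequality applies.

*Event 2.* This is Lemma 5 with $u=3$, since $e^{-3}<1/8$.

*Event 3.* Let $\mathbb P'$ be the law under which arm 1 has mean reward $x\lambda$ and mean cost $\lambda$. Exchanging reward and cost gives an arm with ratio $1/x\le2$ and score $1/\theta$. Lemma 6(a), applied to that arm, shows that

$$\mathbb P'\Big(\min_{n\in J_N}\Pi_{1,n}(\theta<x)<e^{-v}\Big)\le Ce^{-3v/4}.$$

By Fact 4 and (12), the divergence on the first $2N$ outcomes is

$$2N\,\mathrm{kl}(\lambda,x\lambda)\le CN\lambda\epsilon^2\le C(1+M\epsilon).$$

Take $v$ to be a sufficiently large constant times $1+M\epsilon$. Fact 4 then bounds the probability of the same event under $\mathbb P$ by $1/8$.

*Event 4.* By Fact 1, with probability at least $7/8$ we have $n-S^r_{2,n}\le8\epsilon n$ for all $n$. Assume this, fix $n$, and put $z=3/(2(n+2))\le3/4$.

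The posterior mean of $1-\theta_2^r$ is at most $8\epsilon+1/(n+2)$. By Markov's inequality, $\theta_2^r>1-z-12\epsilon$ with probability at least $1/3$. Independently, $\theta_2^c\le1-z$ with probability $(1-z)^{n+1}\ge e^{-2z(n+1)}\ge e^{-3}$. When both occur,

$$\theta_2>1-\frac{12\epsilon}{1-z}\ge x.\qquad∎$$

### B.5 Proof of Theorem 7

*Part (i).* Put $u=\ln(8KB/(\lambda\delta))$ and $\epsilon=Au/M$, where $A\ge1$ is a large constant. It suffices to show that $L\lesssim KM+B\epsilon$ with probability at least $1-\delta$. If $\epsilon\ge\rho_1$ or $M\ge B$, this follows from $L\le2B\rho_1$.

Otherwise $1/\epsilon\le B$. Write $Z=Z(\rho_1-\epsilon/2)$. For large $A$, (8) gives

$$\mathbb P(Z\ge1)\le C\big(e^{-\gamma Au}B^2/\lambda\big)^{2/3}\le\delta/2.$$

For each arm with $\Delta_i>\epsilon$, put $N_i=N_i(M,\Delta_i/2,u)$. When $Z=0$, every pull of this arm has score above $\rho_i+\Delta_i/2$. Lemma 5 and (5) therefore give

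$$\mathbb P(Z=0,\ T_i>N_i)\le e^{-u}+2Be^{-u}/\lambda.$$

Since $\mu_i^cN_i\ge3u$, Fact 1 shows that the first $N_i$ costs of the arm sum to more than $2\mu_i^cN_i$ with probability at most $e^{-u}$. Over all arms, these failure probabilities total at most $4KBe^{-u}/\lambda=\delta/2$.

If $Z=0$ and no failure occurs, each such arm contributes at most

$$2\Delta_i\mu_i^cN_i\lesssim M+u/\Delta_i\lesssim M$$

to $L$. The remaining arms contribute at most $2B\epsilon$.

*Part (ii).* As in Fan and Glynn (2021), we make the optimal arm start badly. Let all active costs be 1. Let arm 1 have Bernoulli$(3/4)$ rewards and the other active arms Bernoulli$(1/2)$ rewards.

First consider the modified instance in which arm 1 always has reward 0. Inequalities (6) and (7) do not depend on which arm is optimal, and in this instance

$$T_1\le W_1(1/4)+Z(1/4).$$

By (6) with $u=\ln(eB)$, we have $\mathbb EW_1(1/4)\lesssim M+\ln(eB)$. By (7) and Lemma 6(b), applied to arm 2, we have $\mathbb E[Z(1/4)^{2/3}]\le C$. Hence $T_1\le n$ with probability at least $1/2$, for some integer $n\lesssim M+\ln(eB)$.

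In the original instance, the first $n$ rewards of arm 1 are all zero with probability $4^{-n}$. Given this event, the two runs have the same law up to the $(n+1)$-th selection of arm 1. Thus $\mathbb P(T_1\le n)\ge4^{-n}/2$. The hypothesis ensures that $n\le B/2$, so $T_1\le n$ implies $L=(B-T_1)/4\ge B/8$. ∎
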